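\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\real}{\mathbb{R}}
\newcommand{\T}{\intercal}
\newcommand{\td}{\,\mathrm{d}}
\newcommand{\mO}{\mathcal{O}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mD}{\mathcal{D}}
\newcommand{\mQ}{\mathcal{Q}}
\newcommand{\mT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\NBV}{\mathrm{NBV}}

\title{Weak adjoints of zero-stable adaptive BDF methods:\\
convergence rates and order barriers for post-processing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Beigel, Mommer, Wirsching and Bock interpreted the discrete adjoints of a BDF
method as a step function approximating a weak adjoint, and analyzed it for
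constant order and stepsize. We treat all zero-stable variable-order
variable-stepsize BDF schemes with bounded stepsize ratios, for sufficiently
smooth problems in the nonstiff regime. The step function converges uniformly
with order one, and with the order $p$ of the scheme against smooth test
functions and at the final time. Unless the adjoint vanishes, it does not
converge in the total variation norm, as had been asserted. A local
post-processing that uses products with the Jacobian does converge in this norm,
with order $p$. For post-processing without the Jacobian we determine the best
possible order, in the worst case over grids and problems. If the dimension is
at least two and the right hand side and its Jacobian have $s\ge p\ge2$ bounded
derivatives, this order is exactly $p(s+1)/(p+s-1)$, which is less than $p$ for
$p\ge3$. For local filters with bounded scalar weights it is exactly two, in
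dimension at least three.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Let $y:[0,T]\to\real^d$ solve the initial value problem
\begin{equation}\label{eq:IVP}
\dot y(t)=f(t,y(t)),\qquad y(0)=y_{\mathrm s},
\end{equation}
and let $J(y(T))$ be a criterion of interest. Its response to perturbations of
\eqref{eq:IVP} is measured by the solution of the adjoint differential equation
\begin{equation}\label{eq:aIVP}
\dot\lambda(t)=-A(t)^\T\lambda(t),\quad \lambda(T)=\eta,
\qquad A(t):=f_y(t,y(t)),\quad \eta:=J'(y(T))^\T .
\end{equation}
Reverse automatic differentiation of an integrator, with its stepsizes and
orders frozen as in Bock's internal numerical differentiation
\cite{Bock1981,Bock1987}, produces discrete adjoints $\lambda_1,\dots,\lambda_N$
on the grid $0=t_0<\dots<t_N=T$. We ask how much they reveal about $\lambda$.

For Runge-Kutta methods the discrete adjoints are again generated by a
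Runge-Kutta method, and their accuracy is well understood
\cite{Hager2000,SanzSerna2016}. For backward differentiation formula (BDF)
methods with varying stepsizes or orders, the discrete adjoint scheme is in
general inconsistent with \eqref{eq:aIVP}, although the derivative with respect
to the initial value converges with the order of the method
\cite{Bock1987,Sandu2008}.

Beigel, Mommer, Wirsching and Bock \cite{BMWB} gave a meaning to these
inconsistent quantities. They showed that the BDF scheme and its discrete
adjoint form a Petrov-Galerkin discretization in which the \emph{weak adjoint}
$\Lambda$ is approximated by a step function $\Lambda^h$,
\begin{equation}\label{eq:weak}
\Lambda(t)=\int_0^t\lambda(\tau)\td\tau,\qquad
\Lambda^h(t)=\sum_{n\ge1:\;t_n\le t}h_n\lambda_n,\qquad h_n=t_n-t_{n-1}.
\end{equation}
Their convergence theorem \cite[Theorem 5]{BMWB} concerns constant order and
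constant stepsize $h$ after a fixed number of starting steps, and asserts an
error $\mO(h)$ in the total variation norm. (Our references are to the arXiv
version.) Two numerical observations were left without proof: $\Lambda^h$ also
converges for fully adaptive schemes, and for the two-step method the error at
$t=T$ is of second order. Goal-oriented error estimators were later built on the
discrete adjoints \cite{Beigel2012,Jando2017}. On uniform grids, Albi, Herty and
Pareschi \cite{Albi2019} study the consistency of multistep adjoints, and Xu,
Chen and Li \cite{Xu2023} remove the oscillations of the leapfrog adjoint by a
second order post-processing. For variable stepsizes, Lang and Schmitt
\cite{Lang2024} construct peer methods that satisfy additional adjoint order
conditions. We know of no convergence proof for $\Lambda^h$ on general adaptive
grids, and of no lower bounds for post-processing the $\lambda_n$.

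The present paper covers every zero-stable variable-order variable-stepsize BDF
scheme with bounded stepsize ratios. Let $p$ be the order of the scheme in the
sense of Section \ref{sec:BDF}, let $h=\max_nh_n$, and let $f$ and $f_y$ have
$s\ge p$ bounded derivatives. Our constants depend on these bounds, so we make no
claim about stiff limits. We first prove that $\Lambda^h$ converges uniformly
with order one, and with order $p$ against smooth test functions and at $t=T$
(Theorem \ref{th:weak}). Under our assumptions this confirms both observations.
The assertion about the total variation norm needs a correction: a step function
is never closer to $\Lambda$ in this norm than the zero function is.

Convergence in total variation therefore requires further post-processing. Our
main results, Theorems \ref{th:post} and \ref{th:barrier}, give the following
orders for $2\le p\le6$.
\begin{center}
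\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
\hline
Post-processing of the $\lambda_n$ & Order in total variation & \\
\hline
local, with bounded scalar weights & $2$ & optimal for $d\ge3$\\
arbitrary, without access to $f_y$ & $p(s+1)/(p+s-1)$ & optimal for $d\ge2$\\
local, with products $f_y(t_n,y_n)^\T v$ & $p$ & order of the scheme\\
\hline
\end{tabular}
\end{center}
Each order is attained by an explicit formula, which also approximates
$\lambda$ uniformly on $[0,T]$ with that order. Optimality refers to the worst
case over grids and problems. The lower bound in the second row holds for
nonlinear and nonlocal procedures too, and on grids whose stepsize ratios are as
close to one as we please. To prove it we construct two problems with identical
discrete adjoints but different exact adjoints.

Several general ideas are borrowed. Deducing the accuracy of an adjoint from
that of the tangent scheme is familiar for initial values and for one-step
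methods \cite{Sandu2008,SanzSerna2016,Tran2024}. Turning a negative norm estimate
into a pointwise one by convolution is due to Bramble and Schatz
\cite{Bramble1977}, see also \cite{Cockburn2003}. Lower bounds by
indistinguishable problems are standard in information-based complexity
\cite{Traub1988}.

Section \ref{sec:setting} fixes the assumptions and collects consistency and
stability estimates. Section \ref{sec:weak} analyzes $\Lambda^h$. The three
post-processings are constructed in Section \ref{sec:post}, and the lower bounds
are proved in Section \ref{sec:barrier}.

\section{Adaptive BDF methods and their discrete adjoints}
\label{sec:setting}

This section specifies the problems and schemes under consideration and derives
the duality relation on which all upper bounds rest. We write $|\cdot|$ for the
Euclidean norm, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ for the Lebesgue norms on
$(0,T)$, and $\|g\|_{r,1}=\sum_{j=0}^r\|g^{(j)}\|_1$ for the norm of
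$W^{r,1}(0,T)$. The space $\NBV[0,T]^d$ of normalized functions of bounded
variation is the dual of $C^0[0,T]^d$. Its norm $\|\Psi\|_\TV$ is the total
variation of the measure $\mathrm d\Psi$.

\subsection{Assumptions on the problem}

Let $s\ge1$ be an integer. A problem $(f,y_{\mathrm s},J)$ belongs to the class
$\mC_s(L)$ if the following holds. The solution $y$ exists on $[0,T]$. On the
tube $\{(t,z):0\le t\le T,\ |z-y(t)|\le1\}$, the functions $f$ and $f_y$ and
their partial derivatives in $(t,z)$ up to order $s$ are continuous and bounded
by $L$. On the ball $|z-y(T)|\le1$, the derivatives $J'$ and $J''$ are continuous
and bounded by $L$. Then $\dot y$ and $A$ are bounded in $C^s$, and $\lambda$ is
bounded in $C^{s+1}$, uniformly over the class.

\subsection{Assumptions on the scheme}
\label{sec:BDF}

A \emph{scheme} consists of a grid and of orders $1\le k_n\le\min\{n,6\}$,
$n=1,\dots,N$. We index a step by its right end point, which shifts the notation
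of \cite{BMWB} by one. For a sequence $v_0,\dots,v_N$ let
\[
Dv_n=\frac1{h_n}\sum_{i=0}^{k_n}\alpha_{n,i}v_{n-i}
\]
be the derivative at $t_n$ of the polynomial that interpolates the sequence at
$t_{n-k_n},\dots,t_n$. We set $\alpha_{n,i}=0$ for $i>k_n$. The BDF method and
its discrete adjoint scheme \cite[Section 3]{BMWB} are
\begin{align}
Dy_n&=f(t_n,y_n),\qquad y_0=y_{\mathrm s},\label{eq:BDF}\\
\sum_{m=n}^N\alpha_{m,m-n}\lambda_m&=h_nA_n^\T\lambda_n+\delta_{nN}\,\eta^h,
\label{eq:aBDF}
\end{align}
for $n=1,\dots,N$, where $A_n:=f_y(t_n,y_n)$ and $\eta^h:=J'(y_N)^\T$. Both are
assumed to be solved exactly. We call the scheme \emph{admissible}, with
constants $R$ and $S$, if
\begin{itemize}
\item[(A1)] $R^{-1}\le h_{n+1}/h_n\le R$ for all $n$, and
\item[(A2)] $|v_n|\le S\bigl(|v_0|+\sum_{m=1}^nh_m|Dv_m|\bigr)$ for all sequences
$v$ and all $n$.
\end{itemize}
Condition (A2) is zero-stability. These are the usual hypotheses for convergence
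of \eqref{eq:BDF}; sufficient conditions are given in \cite{Crouzeix1984} and
\cite[Section III.5]{Hairer1993}. Stepsize and order may change in every step.

For an integer $1\le p\le\min\{s,6\}$ we measure the accuracy of the scheme by
\begin{equation}\label{eq:Ep}
E_p:=h^p+\sum_{n:\,k_n<p}h_n^{k_n+1}.
\end{equation}
A family of schemes has \emph{order $p$} if $E_p=\mO(h^p)$. Steps of lower order,
which a self-starting method cannot avoid, are thus allowed when they are short
or rare enough. For $h\le1$ we always have $E_p\le(1+T)h$.

In Sections \ref{sec:setting} to \ref{sec:post}, the problem lies in $\mC_s(L)$,
the scheme is admissible, and the positive constants $C$ and $h_*$ depend only on
$d,s,L,T,R,S$.

\subsection{Consistency, stability and duality}

By (A1), we have $|\alpha_{n,i}|\le C$, and the stencil $U_n:=[t_{n-k_n},t_n]$
has length at most $Ch_n$. Every point lies in at most seven stencils. Moreover,
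$\alpha_{n,0}=\sum_{j=1}^{k_n}h_n/(t_n-t_{n-j})\ge1$. The partial sums
$\beta_{n,i}:=\alpha_{n,0}+\dots+\alpha_{n,i}$ vanish for $i\ge k_n$, and
\begin{equation}\label{eq:beta}
h_nDv_n=\sum_{i=0}^{k_n-1}\beta_{n,i}(v_{n-i}-v_{n-i-1}).
\end{equation}
Let $K_n$ be the step function equal to $\beta_{n,i}$ on $(t_{n-i-1},t_{n-i})$
for $0\le i<k_n$ and to zero outside $U_n$. Define
\[
e_n[g]:=\int_{U_n}K_n(t)g(t)\td t-h_ng(t_n).
\]
For the grid values of a $C^1$ function $v$, formula \eqref{eq:beta} gives
$h_nDv_n=h_n\dot v(t_n)+e_n[\dot v]$. Hence $e_n$ annihilates polynomials of
degree less than $k_n$.

\begin{lemma}\label{lem:cons}
For $g\in W^{p,1}$,
\begin{equation}\label{eq:cons}
\sum_n|e_n[g]|\le CE_p\|g\|_{p,1}.
\end{equation}
For $p\ge2$ and scalar $g\in W^{p-1,1}$,
\begin{equation}\label{eq:comm}
\sum_n\bigl|e_n[(A-A(t_n))g]\bigr|\le CE_p\|g\|_{p-1,1}.
\end{equation}
\end{lemma}

\begin{proof}
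Put $\kappa=\min\{k_n,p\}$. Subtracting from $g$ its Taylor polynomial of degree
$\kappa-1$ at $t_n$ yields
\begin{equation}\label{eq:local}
|e_n[g]|\le Ch_n^\kappa\int_{U_n}|g^{(\kappa)}|\td t .
\end{equation}
The terms with $\kappa=p$ add up to at most $Ch^p\|g^{(p)}\|_1$. A term with
$\kappa<p$ is at most
$Ch_n^{k_n+1}\|g^{(\kappa)}\|_\infty\le Ch_n^{k_n+1}\|g\|_{p,1}$. This proves
\eqref{eq:cons}.

For \eqref{eq:comm} write $(A(t)-A(t_n))g(t)=(t-t_n)G_n(t)$, where
\[
G_n(t)=g(t)\int_0^1\dot A\bigl(t_n+\tau(t-t_n)\bigr)\td\tau,
\qquad |G_n^{(\kappa-1)}|\le C\sum_{j<\kappa}|g^{(j)}| .
\]
If $\kappa\ge2$, we subtract from $G_n$ its Taylor polynomial of degree
$\kappa-2$ and obtain
\[
|e_n[(\cdot-t_n)G_n]|\le Ch_n^\kappa\int_{U_n}|G_n^{(\kappa-1)}|\td t .
\]
For $\kappa=1$ the same bound holds because the point value in $e_n$ vanishes.
We sum as before, using $\|g^{(j)}\|_\infty\le C\|g\|_{p-1,1}$ for $j\le p-2$.
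\end{proof}

\begin{lemma}\label{lem:dual}
For $h\le h_*$, the scheme \eqref{eq:BDF} has a unique solution in the tube, and
\eqref{eq:aBDF} has a unique solution. They satisfy $|y_n-y(t_n)|\le CE_p$ and
$|\lambda_n|\le C$. For every sequence $w$ in $\real^d$ with $w_0=0$,
\begin{equation}\label{eq:dual}
\Bigl|\sum_{n=1}^Nh_n\lambda_n^\T\bigl(Dw_n-A(t_n)w_n\bigr)-\eta^\T w_N\Bigr|
\le CE_p\max_n|w_n| .
\end{equation}
\end{lemma}

\begin{proof}
For uniformly bounded matrices $M_m$, small $h$ and $w_0=0$, condition (A2) and
the discrete Gronwall inequality give
\begin{equation}\label{eq:stab}
|w_n|\le C\sum_{m=1}^nh_m|Dw_m-M_mw_m| .
\end{equation}
Suppose that $y_0,\dots,y_{n-1}$ exist and obey the error bound. The map
\[
z\mapsto\alpha_{n,0}^{-1}\Bigl(h_nf(t_n,z)-\sum_{i\ge1}\alpha_{n,i}y_{n-i}\Bigr)
\]
moves $y(t_n)$ by $\mO(h)$ and has Lipschitz constant $\mO(h)$ on the unit ball
about this point. So it has a unique fixed point $y_n$ there. For $m\le n$ the
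errors $w_m=y_m-y(t_m)$ satisfy $h_m(Dw_m-M_mw_m)=-e_m[\dot y]$, where $M_m$ is a
mean value of $f_y$. Now \eqref{eq:stab} and \eqref{eq:cons} give the error bound
at $t_n$, with a constant that does not depend on the induction hypothesis.

The matrices $\alpha_{n,0}I-h_nA_n$ are invertible, so \eqref{eq:aBDF} is
uniquely solvable. Multiplying it by $w_n^\T$ and summing, we find for every
sequence with $w_0=0$
\begin{equation}\label{eq:exactdual}
\sum_{n=1}^Nh_n\lambda_n^\T(Dw_n-A_nw_n)=(\eta^h)^\T w_N .
\end{equation}
Choose $w$ with $h_m(Dw_m-A_mw_m)=\delta_{mn}\xi$ for a unit vector $\xi$. Then
$|\lambda_n^\T\xi|\le C$ by \eqref{eq:stab}. Finally, \eqref{eq:dual} follows from
\eqref{eq:exactdual} and $|A_n-A(t_n)|+|\eta^h-\eta|\le CE_p$.
\end{proof}

The continuous counterpart of \eqref{eq:exactdual} is
\begin{equation}\label{eq:contdual}
\int_0^T\lambda^\T g\td t=\eta^\T w(T)\qquad\text{if }\ \dot w=Aw+g,\quad w(0)=0 .
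\end{equation}

\section{Convergence of the finite element approximation}
\label{sec:weak}

We begin with the step function $\Lambda^h$ of \eqref{eq:weak} itself.

\begin{theorem}\label{th:weak}
Let the problem lie in $\mC_s(L)$, let the scheme be admissible with $h\le h_*$,
and let $1\le p\le\min\{s,6\}$.
\begin{itemize}
\item[(a)] For all $g\in W^{p,1}(0,T)^d$,
\[
\Bigl|\int_0^Tg^\T\td(\Lambda^h-\Lambda)\Bigr|\le CE_p\|g\|_{p,1}.
\]
In particular, $|\Lambda^h(T)-\Lambda(T)|\le CE_p$. As $h\to0$ with $R$ and $S$
fixed, $\Lambda^h\to\Lambda$ in the weak$^*$ topology of $\NBV[0,T]^d$.
\item[(b)] For $t\in[t_{n-1},t_n]$ we have
$|\Lambda^h(t)-\Lambda(t)|\le C(h_n+E_p)\le Ch$.
\item[(c)] $\|\Lambda^h-\Lambda\|_\TV=\sum_nh_n|\lambda_n|+\|\lambda\|_1$. Hence
there is no convergence in the total variation norm unless $\eta=0$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Let $w$ be as in \eqref{eq:contdual}. Differentiating its equation shows
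$\|w\|_\infty+\|\dot w\|_{p,1}\le C\|g\|_{p,1}$. Its grid values satisfy
\[
h_n\bigl(Dw_n-A(t_n)w_n\bigr)=h_ng(t_n)+e_n[\dot w].
\]
We insert this into \eqref{eq:dual} and use $|\lambda_n|\le C$, \eqref{eq:cons}
and \eqref{eq:contdual}. This gives the estimate. Constant $g$ give the bound at
$T$. Weak$^*$ convergence follows since $\|\Lambda^h\|_\TV\le C$ and smooth
functions are dense in $C^0$.

(b) Take $g=\xi\,1_{[0,t_n]}$ in \eqref{eq:contdual}, with $|\xi|=1$. Then $w$ is
Lipschitz continuous, and bounded in $C^{p+1}$ on either side of $t_n$. Consider
the residuals $h_m(Dw_m-A(t_m)w_m-g(t_m))$. If $t_n$ is not an interior point of
$U_m$, the residual is $\mO(h_m^{\min\{k_m,p\}+1})$ by \eqref{eq:local}. These
terms add up to $\mO(E_p)$. At most five indices remain, and their residuals are
$\mO(h_n)$ by \eqref{eq:beta} and (A1). Thus \eqref{eq:dual} gives the claim at
$t_n$. Both $\Lambda^h$ and $\Lambda$ vary by $\mO(h_n)$ on $[t_{n-1},t_n]$.

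(c) The measure $\mathrm d\Lambda^h$ is concentrated on the grid, while
$\mathrm d\Lambda$ is absolutely continuous. The total variations of mutually
singular measures add up.
\end{proof}

The uniform order one in (b) cannot be improved if $\eta\ne0$, because
$\Lambda^h$ is constant between grid points. The experiment in
\cite[Section 7.1]{BMWB} uses two implicit Euler steps of size $h/2$ followed by
the two-step method. There $E_2=\frac32h^2$, so (a) explains the second order
observed at the final time.

\begin{remark}
Part (c) contradicts the total variation statement of \cite[Theorem 5]{BMWB}. The
proof given there applies the $\mO(h^2)$ error bound of the trapezoidal rule
uniformly on the unit ball of $C^0$, where it is not valid. The pointwise
convergence deduced from that theorem is correct under our assumptions, by (b).
\end{remark}

\begin{remark}
Piecewise linear interpolation of $\Lambda^h$ is no remedy on adaptive grids. Let
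$f=0$ and $J(y)=y$, so that $\lambda=1$. Take $k_n=\min\{n,2\}$ with ratios
$r_n=h_n/h_{n-1}$ alternating between $2$ and $1/2$. Then
$\beta_{n,0}=(1+2r_n)/(1+r_n)$ and $\beta_{n,1}=-r_n^2/(1+r_n)$. The scheme is
admissible because $|\beta_{n,1}|\le\frac45\beta_{n,0}$. Summation of
\eqref{eq:aBDF} gives $\beta_{n,0}\lambda_n+\beta_{n+1,1}\lambda_{n+1}=1$, so
$\lambda_n-\lambda_{n+1}=3/4$ whenever $r_n=1/2$ and $n<N$. The total variation
error of the interpolant is therefore $\sum_nh_n|\lambda_n-1|\ge T/4-\mO(h)$.
\end{remark}

\section{Convergence in total variation after post-processing}
\label{sec:post}

We define three approximations of $\lambda$, state their error bounds, and then
prove the two lemmas from which the bounds follow.

\subsection{Three post-processings}

\paragraph{Local reconstruction with Jacobians.}
For $1\le n\le N$ and $\max\{n-6,0\}\le j<n$ put
\[
\pi_{n,j}:=-\sum_{m=n}^N\alpha_{m,m-j}\lambda_m .
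\]
The sum has at most six nonzero terms. It is the derivative of $J(y_N)$ with
respect to $y_j$, regarded as an input of the steps $n,\dots,N$. Let $\hat A_n$
be the polynomial of degree less than $p$ that interpolates the matrices $A_m$ at
$p$ consecutive grid points including $t_n$. Define polynomials by
\[
Z^0_{n,j}(\tau)=\pi_{n,j},\qquad
Z^{r+1}_{n,j}(\tau)=\pi_{n,j}-\int_{t_j}^\tau\hat A_n(t)^\T Z^r_{n,j}(t)\td t,
\]
and set
\begin{equation}\label{eq:hat}
\hat\lambda^h(\tau):=\sum_jZ^{p-1}_{n,j}(\tau),\qquad\tau\in(t_{n-1},t_n],
\end{equation}
with $\tau=0$ included in the first interval. This takes a bounded number of
products $A_m^\T v$ per step and no linear solves.

\paragraph{A local filter.}
Put $H_0(\tau):=0$ and $H_n(\tau):=h_n^{-1}\int_\tau^TK_n\td t$ for $n\ge1$. Since
$e_n[1]=0$, the function $H_n$ equals one to the left of $U_n$. It vanishes to
the right of $U_n$, and $|H_n|\le C$. Define
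\begin{equation}\label{eq:bar}
\bar\lambda^h(\tau):=\sum_{n=1}^N\Bigl(\sum_{i=0}^{k_n}\alpha_{n,i}H_{n-i}(\tau)
\Bigr)\lambda_n+\bigl(1-H_N(\tau)\bigr)\eta^h .
\end{equation}
This function is continuous and piecewise linear. The weight of $\lambda_n$ is a
bounded scalar that depends only on the scheme and on $\tau$, and it vanishes
outside $[t_{\max\{n-12,0\}},t_n]$. For instance, in the interior of a uniform
grid the two-step method gives
$\bar\lambda^h(t_n)=\frac94\lambda_{n+1}-\frac32\lambda_{n+2}+\frac14\lambda_{n+3}$.

\paragraph{A wide filter.}
Fix $\mathcal K\in C_c^\infty(0,1)$ with $\int\mathcal K=1$ and
$\int x^j\mathcal K(x)\td x=0$ for $1\le j\le s$. A suitable polynomial multiple
of a nonnegative bump function has these properties. Define
\begin{equation}\label{eq:check}
\check\lambda^h(\tau):=\int_0^1\mathcal K(x)\,\bar\lambda^h(\tau\pm\delta x)\td x,
\qquad\delta:=E_p^{1/(p+s-1)},
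\end{equation}
with the plus sign for $\tau\le T/2$ and the minus sign otherwise. We take $h_*$
so small that $\delta\le\min\{1,T/2\}$. Neither filter uses $f_y$.

\begin{theorem}\label{th:post}
Let the problem lie in $\mC_s(L)$, let the scheme be admissible with $h\le h_*$,
and let $1\le p\le\min\{s,6\}$. Denote by $\hat\Lambda^h$, $\bar\Lambda^h$,
$\check\Lambda^h$ the primitives of \eqref{eq:hat}, \eqref{eq:bar},
\eqref{eq:check} that vanish at $0$. Then
\begin{align}
\|\hat\Lambda^h-\Lambda\|_\TV+\|\hat\lambda^h-\lambda\|_\infty&\le CE_p,
\label{eq:resA}\\
\|\bar\Lambda^h-\Lambda\|_\TV+\|\bar\lambda^h-\lambda\|_\infty&\le CE_2
&&\text{if }s\ge2,\label{eq:resB}\\
\|\check\Lambda^h-\Lambda\|_\TV+\|\check\lambda^h-\lambda\|_\infty
&\le CE_p^{(s+1)/(p+s-1)}&&\text{if }p\ge2.\label{eq:resC}
\end{align}
\end{theorem}

\subsection{Error analysis}

Let $\Phi(t,\tau)$ be the transition matrix of $\dot w=Aw$. The first lemma
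extends the convergence of the initial value sensitivity
\cite{Bock1987,Sandu2008}, which is the case $n=1$, $\tau=0$, to every step.

\begin{lemma}\label{lem:flux}
For $1\le n\le N$ and $\tau\in[0,T]$,
\[
\Bigl|\lambda(\tau)-\sum_j\Phi(t_j,\tau)^\T\pi_{n,j}\Bigr|\le CE_p .
\]
\end{lemma}

\begin{proof}
Let $|\xi|=1$ and $W(t)=\Phi(t,\tau)\xi$. Put $w_m=W(t_m)$ for $m\ge n$ and
$w_m=0$ for $m<n$. The summands of \eqref{eq:dual} with $m<n$ vanish. For
$m\ge n$,
\[
h_m\bigl(Dw_m-A(t_m)w_m\bigr)=e_m[\dot W]-\sum_{j<n}\alpha_{m,m-j}W(t_j).
\]
Hence \eqref{eq:dual} and \eqref{eq:cons} give
$\sum_j\pi_{n,j}^\T W(t_j)=\eta^\T W(T)+\mO(E_p)$. Since $\lambda^\T W$ is
constant, $\eta^\T W(T)=\lambda(\tau)^\T\xi$.
\end{proof}

The second lemma needs two derivatives of the test function fewer than Theorem
\ref{th:weak}(a). This gain is what makes \eqref{eq:resC} optimal.

\begin{lemma}\label{lem:neg}
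For $p\ge2$ and scalar $\varphi\in W^{p-2,1}(0,T)$,
\[
\Bigl|\int_0^T(\bar\lambda^h-\lambda)\varphi\td t\Bigr|\le CE_p\|\varphi\|_{p-2,1}.
\]
\end{lemma}

\begin{proof}
Let $\|\varphi\|_{p-2,1}=1$ and $|\xi|=1$. Put $g(t)=\int_0^t\varphi$ and let $u$
solve $\dot u=Au+gA\xi$, $u(0)=0$. Then $\|g\|_{p-1,1}$, $\|u\|_{p,1}$ and
$\|Au\|_{p,1}$ are bounded by $C$. The function $u+g\xi$ solves the equation in
\eqref{eq:contdual} with inhomogeneity $\varphi\xi$, so
\begin{equation}\label{eq:n1}
\xi^\T\int_0^T\lambda\varphi\td t=\eta^\T\bigl(u(T)+g(T)\xi\bigr).
\end{equation}
Let $b_n=\int_0^TH_n\varphi\td t$. Then $b_0=0$ and $|b_n|\le C$. For $n\ge1$,
Fubini's theorem gives $h_nb_n=\int K_ng\td t=h_ng(t_n)+e_n[g]$. By
\eqref{eq:bar},
\begin{equation}\label{eq:n2}
\int_0^T\bar\lambda^h\varphi\td t
=\sum_nh_n(Db_n)\lambda_n+\bigl(g(T)-b_N\bigr)\eta^h .
\end{equation}
For the bounded sequence $w_n=u(t_n)+b_n\xi$ we compute
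\begin{align*}
h_n\bigl(Dw_n-A(t_n)w_n\bigr)
&=h_n(Db_n)\xi+e_n[\dot u]-e_n[g]A(t_n)\xi\\
&=h_n(Db_n)\xi+e_n[Au]+e_n[(A-A(t_n))g]\xi .
\end{align*}
By Lemma \ref{lem:cons}, the norms of the last two terms add up to $\mO(E_p)$.
Therefore \eqref{eq:dual} yields
\[
\sum_nh_n(Db_n)\lambda_n^\T\xi=\eta^\T\bigl(u(T)+b_N\xi\bigr)+\mO(E_p).
\]
Insert this into \eqref{eq:n2}, use $|\eta^h-\eta|\le CE_p$, and compare with
\eqref{eq:n1}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:post}]
The total variation of a primitive is the $L^1$ norm of its derivative, so it
suffices to prove the uniform bounds.

On $V_n=[t_{\max\{n-6,0\}},t_n]$ the Lagrange polynomials that define $\hat A_n$
are bounded, by (A1). Since $A\in C^p$ and $|A_m-A(t_m)|\le CE_p$, we have
$|\hat A_n-A|\le CE_p$ on $V_n$. The function
$Z(\tau)=\Phi(t_j,\tau)^\T\pi_{n,j}$ is bounded and satisfies
$Z(\tau)=\pi_{n,j}-\int_{t_j}^\tau A^\T Z\td t$. The errors
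$d_r=\max_{V_n}|Z-Z^r_{n,j}|$ thus obey $d_0\le Ch$ and
$d_{r+1}\le Ch(d_r+E_p)$. So $d_{p-1}\le CE_p$, and Lemma \ref{lem:flux} gives
\eqref{eq:resA}.

Estimate \eqref{eq:resB} is Lemma \ref{lem:neg} for $p=2$, by the duality of
$L^1$ and $L^\infty$.

For \eqref{eq:resC} take
$\varphi(t)=\delta^{-1}\mathcal K(\pm(t-\tau)/\delta)$. Then
$\|\varphi\|_{p-2,1}\le C\delta^{2-p}$. The moment conditions and
$\lambda\in C^{s+1}$ give
$|\int\lambda\varphi\td t-\lambda(\tau)|\le C\delta^{s+1}$. By Lemma
\ref{lem:neg},
\[
|\check\lambda^h(\tau)-\lambda(\tau)|\le C\bigl(E_p\delta^{2-p}+\delta^{s+1}\bigr)
=2CE_p^{(s+1)/(p+s-1)} .\qedhere
\]
\end{proof}

\section{Order barriers for post-processing without Jacobians}
\label{sec:barrier}

This section shows that the orders in \eqref{eq:resB} and \eqref{eq:resC} are
best possible. We state the result first. Its proof follows the construction of
suitable grids and the computation of the discrete adjoints on them.

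A \emph{Jacobian-free post-processing} is any map from the data $(t_n)$, $(k_n)$,
$(y_n)$, $(\lambda_n)$, $\eta^h$ to $\NBV[0,T]^d$. It need not be linear, local
or continuous. By \eqref{eq:BDF} and \eqref{eq:aBDF}, the data also determine the
vectors $f(t_n,y_n)$ and $A_n^\T\lambda_n$.

A \emph{local filter} is a Jacobian-free post-processing that returns the
primitive of
\begin{equation}\label{eq:filter}
\lambda^\mu(\tau)=\sum_{n=1}^{N+1}\mu_n(\tau)\lambda_n,\qquad
\lambda_{N+1}:=\eta^h,\quad t_{N+1}:=T .
\end{equation}
Here the $\mu_n$ are measurable scalar functions that depend only on the scheme.
We require a constant $C_\mu$, independent of $h$, such that
$\sum_n|\mu_n(\tau)|\le C_\mu$ and $\mu_n(\tau)=0$ for $|t_n-\tau|>C_\mu h$.
Formula \eqref{eq:bar} is an example.

\begin{theorem}\label{th:barrier}
Let $2\le p\le6$, $s\ge p$ and $R>1$. Call a family of schemes with $h\to0$
\emph{regular} if $k_n=\min\{n,p\}$, $E_p\le2h^p$, $N=\mO(1/h)$, and all its
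members are admissible with this $R$ and a common $S$.
\begin{itemize}
\item[(a)] Let $d\ge2$. There are $L,c>0$ and a regular family with the following
property. For each scheme of the family and each Jacobian-free post-processing,
there is a linear problem in $\mC_s(L)$ for which the output $\Psi$ satisfies
\[
\|\Psi-\Lambda\|_\TV\ge c\,h^{p(s+1)/(p+s-1)} .
\]
\item[(b)] Let $d\ge3$. There is one linear problem with $C^\infty$ coefficients
and, for every $a>2$, a regular family on which the output $\Psi$ of each local
filter satisfies $\liminf_{h\to0}h^{-a}\|\Psi-\Lambda\|_\TV>0$.
\end{itemize}
\end{theorem}

The exponent in (a) equals $p-p(p-2)/(p+s-1)$. For $s=p$ and $p=2,\dots,6$ its
values are $2$, $12/5$, $20/7$, $10/3$ and $42/11$. It tends to $p$ as
$s\to\infty$, whereas the barrier in (b) does not depend on the smoothness.

The families will be indexed by a small parameter $\eps>0$. From now on all
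constants, including those implied by $\mO$ and $\asymp$, are independent of
$\eps$.

\subsection{Slowly modulated grids}
\label{sec:grids}

Let $B$ be the lower triangular $N\times N$ matrix with entries
$B_{mn}=\beta_{m,m-n}$ for $m\ge n$. The left hand side of \eqref{eq:aBDF} is
given by the operator
\begin{equation}\label{eq:T}
\mT q_n:=\sum_{m=n}^N\alpha_{m,m-n}q_m=(B^\T q)_n-(B^\T q)_{n+1},
\qquad(B^\T q)_{N+1}:=0 .
\end{equation}
We need the following classical perturbation result, cf.\ \cite{Crouzeix1984}.

\begin{lemma}\label{lem:decay}
There are $r_0>1$, $\vartheta\in(0,1)$ and $C$, depending only on $p$, such that
every scheme with $k_n=\min\{n,p\}$ and stepsize ratios in $[1/r_0,r_0]$
satisfies $|(B^{-1})_{mn}|\le C\vartheta^{m-n}$ for $m\ge n$. These schemes
satisfy (A2) with a common $S$.
\end{lemma}

\begin{proof}
Below the diagonal, each column of $B^{-1}$ solves the recursion
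$\sum_i\beta_{m,i}q_{m-i}=0$. For a uniform grid and $m\ge p$, the eigenvalues of
its companion matrix are the roots other than $1$ of the characteristic
polynomial of the BDF method. For $p\le6$ they lie in the open unit disc
\cite[Section III.3]{Hairer1993}. So the companion matrix is a strict contraction
in some norm. By continuity, this persists uniformly, in the same norm, for
ratios close to one. The diagonal entry and the first $p-1$ steps contribute a
bounded factor. This proves the decay. By \eqref{eq:beta} it implies
$\sum_{m\le n}|v_m-v_{m-1}|\le C\sum_{m\le n}h_m|Dv_m|$, and hence (A2).
\end{proof}

Let $\rho(x)=(2+\cos x)^{1/p}$ and let $\sigma_\tau$ be the flow of $x'=\rho(x)$
on $\real$. It commutes with translation by $2\pi$, and
$\partial_x\sigma_\tau(x)=\rho(\sigma_\tau x)/\rho(x)$. Fix $\gamma>0$ and
$r=\min\{R,r_0\}$. Put
\[
N_0=\lceil C_0\log(1/\eps)\rceil,\qquad N_1=\lceil\eps^{-1-\gamma}\rceil,\qquad
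N=N_0+N_1,
\]
with $C_0$ to be chosen. Define points $x_0<\dots<x_N=0$ by
\[
x_{N-j}=\sigma_{-j\eps}(0)\quad(0\le j\le N_1),\qquad
x_n-x_{n-1}=r^{-1}(x_{n+1}-x_n)\quad(1\le n\le N_0),
\]
and the grid by $t_n=T+\ell x_n$, where $\ell:=T/|x_0|$. The first $N_0$ steps
form a geometrically graded starting phase with $x_{N_0}-x_0=\mO(\eps)$. Since
$1\le\rho\le2$,
\begin{equation}\label{eq:scales}
\ell\asymp\eps^\gamma,\qquad h\asymp\ell\eps,\qquad t_{N_0}=\mO(h),\qquad
\ell\eps\le h_n=\ell\eps\rho(x_n)\bigl(1+\mO(\eps)\bigr)\quad(n>N_0).
\end{equation}
We take $k_n=\min\{n,p\}$ and choose $C_0$ so large that $h_n\le h^p$ for
$n\le p$. After the starting phase the ratios are $1+\mO(\eps)$. By Lemma
\ref{lem:decay}, these schemes form a regular family for small $\eps$. Their
stepsize oscillates on the scale $\ell$, where $h\ll\ell\ll1$.

\subsection{Smooth approximate solutions of the adjoint scheme}

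For smooth $v$ on $\real$, let $\mD_\eps v(x)$ be the derivative at $x$ of the
polynomial that interpolates $v$ at $\sigma_{-i\eps}x$, $i=0,\dots,p$. This
operator and its transpose with respect to $\mathrm dx$ have the form
\begin{align}
\mD_\eps v(x)&=\frac1\eps\sum_{i=0}^pa_i(x,\eps)\,v(\sigma_{-i\eps}x),\nonumber\\
\mD_\eps^*u(x)&=\frac1{\eps\rho(x)}\sum_{i=0}^p
\bigl(a_i(\cdot,\eps)\rho u\bigr)(\sigma_{i\eps}x).\label{eq:Dstar}
\end{align}
The scaled nodes $(\sigma_{-i\eps}x-x)/\eps$ extend smoothly to $\eps=0$, with
the distinct values $-i\rho(x)$. So the $a_i$ are smooth up to $\eps=0$, and they
are $2\pi$-periodic in $x$. We write $\partial=\mathrm d/\mathrm dx$ and
\[
\phi(x):=(-\partial)^{p-1}\rho^p(x)=\cos\bigl(x-(p-1)\pi/2\bigr).
\]

\begin{lemma}\label{lem:formal}
For each integer $M\ge p$ there are polynomials $u,z$ in $\eps$ whose
coefficients are smooth $2\pi$-periodic functions of $x$, with
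\[
u=1+\mO(\eps^p),\qquad z=\eps^p\phi+\mO(\eps^{p+1}),
\]
such that $u$ and $v:=z-xu$ satisfy, uniformly in $x\in\real$,
\[
\mD_\eps^*u=\mO(\eps^M),\qquad\mD_\eps^*v=u+\mO\bigl((1+|x|)\eps^M\bigr).
\]
\end{lemma}

\begin{proof}
Taylor expansion in $\eps$ gives asymptotic series for $\mD_\eps$ and
$\mD_\eps^*$ whose coefficients are differential operators with smooth periodic
coefficients. Each remainder at $x$ is controlled, uniformly in $x$, by finitely
many derivatives of the argument on $[x-1,x+1]$. Comparing powers of $\eps$ in
$\int u\,\mD_\eps v\td x=\int v\,\mD_\eps^*u\td x$ for test functions $u,v$ shows
that the two series are formal adjoints term by term.

The interpolation error formula gives
\[
v'(x)-\mD_\eps v(x)
=v[x,x,\sigma_{-\eps}x,\dots,\sigma_{-p\eps}x]\prod_{i=1}^p(x-\sigma_{-i\eps}x)
=\frac{\eps^p\rho(x)^p}{p+1}v^{(p+1)}(x)+\mO(\eps^{p+1}).
\]
Moreover, $\mD_\eps-\partial$ annihilates $1$ and $x$, so no term of its series
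contains a derivative of order zero or one. Taking adjoints, we obtain
\[
\mD_\eps^*\sim\partial(-1+\partial\mQ),\qquad\mQ=\sum_{j\ge p}\eps^jQ_j,\qquad
Q_pu=\frac{(-1)^p}{p+1}\,\partial^{p-1}(\rho^pu),
\]
with differential operators $Q_j$ that have periodic coefficients. The commutator
$\mathcal Ru:=\partial\mQ(xu)-x\,\partial\mQ u$ is a series of the same kind, with
leading term $p\,\eps^pQ_p$.

Since $\mQ$ starts with $\eps^p$, the equations
\[
u=1+\partial\mQ u,\qquad z=\partial\mQ z-\mQ u-\mathcal Ru
\]
determine formal power series $u,z$ with periodic coefficients recursively. The
leading term of $z$ is $-(p+1)\eps^pQ_p1=\eps^p\phi$. For $v=z-xu$ they give
\[
(-1+\partial\mQ)u=-1,\qquad
(-1+\partial\mQ)v=\mQ u+\mathcal Ru+xu-\partial\mQ(xu)=\mQ u+x .
\]
Differentiation yields the formal identities $\mD_\eps^*u=0$ and
$\mD_\eps^*v=\partial\mQ u+1=u$. Truncating $u$ and $z$ after $\eps^M$ proves the
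lemma.
\end{proof}

\subsection{Discrete adjoints of a model problem}

Consider $d=2$ and
\begin{equation}\label{eq:model}
f(t,y)=\begin{pmatrix}0&1\\0&0\end{pmatrix}y,\qquad y_{\mathrm s}=0,\qquad
J(y)=(1,0)\,y .
\end{equation}
The exact adjoint is $(1,T-t)^\T$. Denote the discrete adjoints by
$(\omega_n,\nu_n)^\T$. They are bounded by Lemma \ref{lem:dual}. By
\eqref{eq:aBDF} and \eqref{eq:T},
\begin{equation}\label{eq:omega}
(B^\T\omega)_n=1,\qquad\mT\nu_n=h_n\omega_n\qquad(1\le n\le N).
\end{equation}
Fix $\chi\in C_c^\infty(T/4,3T/4)$ with $\chi\ge0$ and $\chi=1$ on $[T/3,2T/3]$.
Fix also $\chi_0\in C_c^\infty(T/3,2T/3)$ with $\chi_0\ge0$ and $\int\chi_0=1$,
and put
\[
\psi(t):=\chi_0(t)\,\phi\bigl((t-T)/\ell\bigr),\qquad\text{so that}\quad
\|\psi\|_\infty+\ell\|\dot\psi\|_\infty\le C .
\]
The next lemma says that the directions of the discrete adjoints lie exactly on a
smooth curve, which oscillates about the direction of the exact adjoint.

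\begin{lemma}\label{lem:theta}
On the grids of Section \ref{sec:grids} with small $\eps$, there is
$\theta\in C^\infty[0,T]$ such that
\begin{gather}
\nu_n=\bigl(T-t_n+\theta(t_n)\bigr)\omega_n,\qquad\omega_n=1+\mO(\eps)
\qquad(T/4\le t_n\le3T/4),\label{eq:th1}\\
\|\theta^{(j)}\|_\infty\le C\ell^{1-j}\eps^p\quad(0\le j\le s),\qquad
\int_0^T\theta\psi\td t\ge\tfrac14\ell\eps^p .\label{eq:th2}
\end{gather}
\end{lemma}

\begin{proof}
Take $u,z,v$ from Lemma \ref{lem:formal}, with $M$ to be fixed below. We call a
quantity \emph{negligible} if it is $\mO(\eps^{M-M_0})$ for some $M_0$
independent of $M$. By \eqref{eq:scales}, multiplication by fixed powers of $N$,
$1/h$ or $1/\ell$ preserves this property. Let $n_1$ be the first index with
$t_{n_1}\ge T/4$. Since $B^\T$ is upper triangular, we may work with sequences
defined for $n\ge n_1$ only.

\emph{Step 1: a comparison principle.} Fix $T/4<b'<b<T$. Let $q$ be a bounded
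sequence such that $\mT q_n$ is negligible for $T/4\le t_n\le b$, and put
$c=(B^\T q)_{n_1}$. We claim that $q_n-c\,\omega_n$ is negligible for
$T/4\le t_n\le b'$. Indeed, by \eqref{eq:T} and \eqref{eq:omega}, the sequence
$\tilde q=B^\T(q-c\,\omega)$ is bounded, and it is negligible for $t_m\le b$.
Lemma \ref{lem:decay} gives
\[
|q_n-c\,\omega_n|\le C\sum_{m\ge n}\vartheta^{m-n}|\tilde q_m| .
\]
The terms with $t_m>b$ contribute $\mO(\vartheta^{(b-b')/h})$, which is
negligible.

\emph{Step 2: comparison with the smooth solutions.} Define
\[
\tilde\omega_n=\frac{\ell\eps\rho(x_n)}{h_n}\,u(x_n),\qquad
\tilde\nu_n=\frac{\ell\eps\rho(x_n)}{h_n}\,\ell\,v(x_n).
\]
By \eqref{eq:scales} and $\ell|x_n|\le T$, we have $\tilde\omega_n=1+\mO(\eps)$
and $\tilde\nu_n=\mO(1)$. For $n\ge n_1$, the BDF coefficients are
$\alpha_{n,i}=h_na_i(x_n,\eps)/(\ell\eps)$. For $n_1\le n\le N-p$, formula
\eqref{eq:Dstar} and Lemma \ref{lem:formal} therefore give
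\begin{align*}
\mT\tilde\omega_n&=\eps\rho(x_n)\mD_\eps^*u(x_n)=\mO(\eps^M),\\
\mT\tilde\nu_n&=\ell\eps\rho(x_n)\mD_\eps^*v(x_n)=h_n\tilde\omega_n+\mO(\eps^M).
\end{align*}
By Step 1 with $b=15T/16$, the difference $\tilde\omega_n-c_0\omega_n$ is
negligible for $t_n\le7T/8$, where
$c_0=\sum_i\beta_{n_1+i,i}\,\tilde\omega_{n_1+i}$. The coefficients in this sum
differ by $\mO(\eps)$ from those of a uniform grid, which add up to one because
$e_n[1]=0$. So $c_0=1+\mO(\eps)$, and $\omega_n=1+\mO(\eps)$ in this range.

By \eqref{eq:omega}, it now follows that $\mT(\tilde\nu-c_0\nu)_n$ is negligible
for $t_n\le7T/8$. A second application of Step 1 gives a bounded $c_1$ for which
$\tilde\nu_n-c_0\nu_n-c_1\omega_n$ is negligible for $t_n\le3T/4$. Put
$\theta_0=-c_1/c_0$. For $T/4\le t_n\le3T/4$ we conclude that
\[
\frac{\nu_n}{\omega_n}=\frac{\tilde\nu_n}{\tilde\omega_n}+\theta_0+\varrho_n
=T-t_n+\ell\,\frac zu(x_n)+\theta_0+\varrho_n
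\]
with negligible $\varrho_n$.

\emph{Step 3: definition of $\theta$.} Fix $\chi_1\in C_c^\infty(-1,1)$ with
$\chi_1(0)=1$ and put
\[
\theta(t)=\theta_0+\ell\,\frac zu\Bigl(\frac{t-T}\ell\Bigr)
+\sum_{T/4\le t_n\le3T/4}\varrho_n\,\chi_1\Bigl(\frac{t-t_n}{\ell\eps}\Bigr).
\]
Since $h_n\ge\ell\eps$, this function satisfies \eqref{eq:th1}. The $C^s$ norm of
the last sum is negligible. We now fix $M$ so large that it is
$\mO(\ell\eps^{p+1})$. The bounds \eqref{eq:th2} for $1\le j\le s$ follow, and
\begin{equation}\label{eq:thexp}
\theta(t)=\theta_0+\ell\eps^p\phi\bigl((t-T)/\ell\bigr)+\mO(\ell\eps^{p+1}).
\end{equation}
To estimate $\theta_0$, apply Theorem \ref{th:weak}(a) to \eqref{eq:model} with
$g=\chi(t)(t-T,1)^\T$. As $g^\T\lambda=0$, this gives
\[
\sum_nh_n\chi(t_n)\omega_n\theta(t_n)=\mO(h^p)=\mO(\ell\eps^p).
\]
The sum $\sum_nh_n\chi(t_n)\omega_n$ tends to $\int\chi>0$. So
\eqref{eq:thexp} yields $\theta_0=\mO(\ell\eps^p)$, which proves the bound for
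$j=0$. Finally, integration by parts shows that $\int\psi\td t=\mO(\ell)$ and
$\int\chi_0(t)\phi((t-T)/\ell)^2\td t=\frac12+\mO(\ell)$. Hence
$\int\theta\psi\td t=\ell\eps^p\bigl(\frac12+\mO(\ell+\eps)\bigr)$.
\end{proof}

\subsection{Proof of the barriers}

\begin{proof}[Proof of Theorem \ref{th:barrier}]
It suffices to treat $d=2$ in (a) and $d=3$ in (b), since zero components can be
appended.

(a) Choose $\gamma=p/(s-1)$. Then $\eps^p\asymp\ell^{s-1}$, so \eqref{eq:th2}
bounds $\theta$ in $C^s$ independently of $\eps$. We compare \eqref{eq:model}
with the problem that has the same $y_{\mathrm s}$ and $J$ and the right hand side
\begin{equation}\label{eq:twin}
f(t,y)=\left[\begin{pmatrix}0&1\\0&0\end{pmatrix}
+\chi(t)\begin{pmatrix}0&-(T-t+\theta(t))\\0&1\end{pmatrix}\right]y .
\end{equation}
Both problems lie in $\mC_s(L)$ for some $L$ independent of $\eps$. Both have
$y_n=0$ and $\eta^h=(1,0)^\T$. By \eqref{eq:th1}, the transpose of the added
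matrix at $t_n$ annihilates $(\omega_n,\nu_n)^\T$ for every $n$. So these vectors
also solve \eqref{eq:aBDF} for \eqref{eq:twin}. By uniqueness, the two problems
produce the same data, and hence the same output $\Psi$.

The exact adjoint of \eqref{eq:twin} is $(1,T-t+\zeta)^\T$, where
$\dot\zeta=\chi(\theta-\zeta)$ and $\zeta(T)=0$. On the support of $\psi$ we have
$\theta=\dot\zeta+\zeta$. Therefore
\[
\tfrac14\ell\eps^p\le\int_0^T\theta\psi\td t=\int_0^T\zeta(\psi-\dot\psi)\td t
\le C\ell^{-1}\|\zeta\|_1 .
\]
The two weak adjoints are thus at distance
$\|\zeta\|_1\ge c\,\ell^2\eps^p\asymp\ell^{s+1}$ in the total variation norm. The
output $\Psi$ is at least half as far from one of them. Since
$h^p\asymp\ell^p\eps^p\asymp\ell^{p+s-1}$, this proves (a).

(b) Take $y_{\mathrm s}=0$, $J(y)=(1,0,0)\,y$ and
\[
f(t,y)=\begin{pmatrix}0&1&-(T-t)\chi(t)\\0&0&\chi(t)\\0&0&0\end{pmatrix}y .
\]
The exact adjoint is $(1,T-t,0)^\T$. The discrete adjoints are
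$(\omega_n,\nu_n,q_n)^\T$, where by \eqref{eq:T} and \eqref{eq:th1}
\[
(B^\T q)_n=F_n:=\sum_{m\ge n}h_m\chi(t_m)\omega_m\theta(t_m).
\]
By \eqref{eq:th2}, $|F_m-F_n|\le C|m-n|h\ell\eps^p$. Using $B^\T\omega=1$ and
Lemma \ref{lem:decay}, we find
\[
q_n-F_n\omega_n=\sum_{m\ge n}(B^{-1})_{mn}(F_m-F_n)=\mO(h\ell\eps^p).
\]
The resulting bound also holds for $n=N+1$, with $\omega_{N+1}=1$ and
$q_{N+1}=F_{N+1}=0$. Let $F$ be the bounded step function equal to $F_n$ on
$[t_{n-1},t_n)$. Whenever $\mu_n(\tau)\ne0$, we have
$F_n-F(\tau)=\mO(h\ell\eps^p)$. The first and third components of
\eqref{eq:filter} are therefore related by
$\lambda^\mu_3=F\lambda^\mu_1+\mO(h\ell\eps^p)$. Writing this as
$F=\lambda_3^\mu-F(\lambda_1^\mu-1)+\mO(h\ell\eps^p)$, we obtain
\begin{equation}\label{eq:Fupper}
\|F\|_1\le C\|\lambda^\mu-\lambda\|_1+C\ell^2\eps^{p+1}.
\end{equation}
On the other hand, the derivative of $\theta\psi$ is $\mO(\eps^p)$, and
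$\omega_m=1+\mO(\eps)$ on the support of $\psi$. Hence
\[
\int_0^TF\dot\psi\td t=\sum_mh_m\omega_m\theta(t_m)\psi(t_m)
=\int_0^T\theta\psi\td t+\mO(\ell\eps^{p+1}).
\]
With \eqref{eq:th2} and $\|\dot\psi\|_\infty\le C/\ell$, this gives
$\|F\|_1\ge c\,\ell^2\eps^p$. For small $\eps$, estimate \eqref{eq:Fupper} then
implies
\[
\|\Psi-\Lambda\|_\TV=\|\lambda^\mu-\lambda\|_1\ge c'\ell^2\eps^p
\asymp h^{2+(p-2)/(1+\gamma)} .
\]
It remains to choose $\gamma$ so large that the exponent is at most $a$.
\end{proof}

\section{Summary and outlook}

For zero-stable BDF schemes with bounded stepsize ratios and sufficiently smooth
problems, the finite element approximation of \cite{BMWB} converges to the weak
adjoint even when order and stepsize change in every step. It does so uniformly
with order one and against smooth test functions with the order $p$ of the
scheme. In the total variation norm, order $p$ is reached by a local
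reconstruction that uses products with the transposed Jacobian. For $p\ge3$ and
$d\ge2$, the discrete states and adjoints alone do not carry enough information
for this: the best worst-case order on problems of smoothness $s$ is
$p(s+1)/(p+s-1)$. For local filters and $d\ge3$ it is two.

Two questions remain open. The constants depend on the size of $f_y$, and bounds
that are uniform in the stiffness would need additional stability assumptions.
Also, the grids in Theorem \ref{th:barrier} are prescribed. We have not examined
whether the grids generated by a particular stepsize controller allow better
Jacobian-free post-processing.

\end{document}
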